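# On the Convergence of Federated Q-Learning in Heterogeneous Environments: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that learn together often sample from different environments. In synchronous federated Q-learning, $K$ such agents run Q-learning locally and average their estimates every $E$ iterations. Wang, Yang and Su (2025) bounded the $\ell_\infty$ error of this algorithm by an initialization term, a heterogeneity term, and a sampling term with linear speedup in $K$. We give a one-page proof of their theorem. It compares the algorithm with a reference run that uses the same samples and the same averaging, but bootstraps from the optimal value function. One scalar recursion and one application of Hoeffding's inequality then suffice. The proof needs fewer hypotheses, replaces the constants $4$, $14$ and $16$ by $1$, and shows that the initial error decays geometrically. We also shorten the proof of the accompanying lower bound.

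## 1 Introduction

Federated reinforcement learning divides the cost of collecting samples among several agents. Each agent trains on its own data, and a server occasionally averages the results. When the agents have different transition kernels, their estimates drift apart between communications. A convergence analysis must account for this drift and still recover the variance reduction that comes from averaging.

Wang, Yang and Su (2025), henceforth WYS, did this for synchronous federated Q-learning. Their main convergence theorem (Theorem 1 there) is proved by following the average of the agents' estimates. That average obeys no closed recursion, because the agents update with different kernels and different greedy actions. Most of their proof controls the resulting discrepancy.

In this paper, we never compare one agent with another, or with its own past. We compare each agent with its counterpart in a linear reference run that is averaged at the same times. Communication cannot increase the largest distance between counterparts, so this comparison does not involve $E$, $K$ or the heterogeneity. Those parameters enter only through the reference run, which is an explicit sum of independent variables.

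**Contributions.**

- We prove the convergence theorem of WYS in a stronger form (Theorem 1). The whole proof is in Appendices A–C, and its only probabilistic tools are Hoeffding's inequality and a union bound.
- Our bound holds for every stepsize $\lambda\in(0,1]$ and every period $E$. In particular, the conditions $\lambda(E-1)\le\frac{1-\gamma}{4\gamma}$ and $\lambda\le\frac1E$ of WYS are unnecessary. Here $\gamma$ is the discount factor.
- As a separate complement, we give a short proof of their lower bound of order $E/((1-\gamma)T)$ after $T$ iterations, for unequal rewards (Theorem 2). For equal rewards that bound does not hold (Remark 3).

## 2 Related Work

**Reinforcement Learning.** Separating a linear noise process from the Q-learning iterates goes back to Tsitsiklis (1994) and Jaakkola, Jordan and Singh (1994). The closest predecessor of our method is Wainwright (2019). He evaluates the noise at $Q^*$ and uses the contractivity of each *empirical* Bellman operator. For $K=1$, our reference run minus $Q^*$ is his auxiliary process, and Lemma 1 is essentially a special case of his Theorem 1. What we add is to federate the auxiliary process itself, and to observe that this removes the need for any analysis of client drift.

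**Federated Reinforcement Learning.** Khodadadian et al. (2022) and Woo, Joshi and Chi (2023) proved linear speedup for federated Q-learning with a common kernel. Chen et al. (2026) give a recent exposition. Jin et al. (2022) treated heterogeneous kernels without sampling noise, taking the averaged environment as the target. Mangold et al. (2024) characterized the bias caused by local updates in federated linear stochastic approximation.

Some recent algorithms avoid bootstrapping from local iterates. Jiao et al. (2026) freeze the value function between communications, and Maity and Mitra (2026) update once per epoch from a batch of samples. We analyze the algorithm of WYS unchanged.

**Technical comparisons with WYS and Woo et al. (2023).** The only earlier proof of the heterogeneous bound that we know is that of WYS, which adapts the argument of Woo et al. It has four stages:

1. Unroll the averaged error.
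2. Bound the movement of each local value function within a round by tracking greedy actions.
3. Bound the local errors by a further induction.
4. Solve a delayed recursion over time windows whose length and number must be tuned.

We retain two observations from that proof: the agents' biases cancel on averaging, and an unfinished round has at most $E-1$ steps. We use none of its lemmas. Table 1 compares the two arguments.

| | WYS | This paper |
|---|---|---|
| Supporting lemmas | 4 | 2 |
| Applications of Hoeffding's inequality | 3 | 1 |
| A priori bound on the iterates | needed | not needed |
| Drift of the iterates within a round | two lemmas | not needed |
| Final recursion | delayed, two tuned parameters | one step |
| Decay of the initial error | $e^{-\frac12\sqrt{(1-\gamma)\lambda T}}$ | $e^{-(1-\gamma)\lambda T}$ |

*Table 1: The two proofs of the convergence theorem.*

## 3 Preliminary on Q-Learning

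**Markov decision process.** We consider finite state and action sets $\mathcal S$ and $\mathcal A$, a reward $R:\mathcal S\times\mathcal A\to[0,1]$, and a discount factor $\gamma\in(0,1)$. A transition kernel is a row-stochastic matrix $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$.

**Value function and optimality.** The value function of $Q\in\mathbb R^{\mathcal S\times\mathcal A}$ is $V(s)=\max_aQ(s,a)$. Maxima and averages are nonexpansive in $\ell_\infty$. Hence, for any kernel $P$ and any $Q,Q'$ with value functions $V,V'$,

$$\|P(V-V')\|_\infty\le\|Q-Q'\|_\infty. \tag{1}$$

The optimal Q-function is the unique solution of $Q=R+\gamma PV$. Its entries lie in $[0,\frac1{1-\gamma}]$.

**Concentration.** We use Theorem 2 of Hoeffding (1963) in the following form. Let $X=\sum_nc_nX_n$, where the $X_n$ are independent, each takes values in an interval of length $b$, and the constants $c_n$ satisfy $\sum_nc_n^2\le v$. Then, for every $L>0$,

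$$\mathbb P\left(|X-\mathbb EX|>b\sqrt{vL/2}\right)\le2e^{-L}. \tag{2}$$

## 4 Federated Q-learning

The $K$ agents share $\mathcal S$, $\mathcal A$, $R$ and $\gamma$, and agent $k$ has its own kernel $P^k$. The target is the optimal Q-function $Q^*$ for the average kernel $\bar P=\frac1K\sum_kP^k$. Writing $V^*$ for its value function, we have

$$Q^*=R+\gamma\bar PV^*. \tag{3}$$

Heterogeneity is measured in the matrix norm induced by $\ell_\infty$ (see Remark 1):

$$\kappa=\max_k\|P^k-\bar P\|_{\infty\to\infty}=\max_{k,s,a}\sum_{s'}\left|P^k(s'\mid s,a)-\bar P(s'\mid s,a)\right|. \tag{4}$$

At iteration $t$, agent $k$ draws $s_t^k(s,a)\sim P^k(\cdot\mid s,a)$ for every $(s,a)$. The draws are independent across agents and iterations. Let $\tilde P_t^k$ be the kernel whose row $(s,a)$ is the point mass at $s_t^k(s,a)$, so that $\mathbb E\tilde P_t^k=P^k$.

**Algorithm 1 (Synchronous federated Q-learning).** Set $Q_0^k=Q_0$ for all $k$, and let $V_t^k$ denote the value function of $Q_t^k$. For $t=0,\dots,T-1$, compute

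$$Q_{t+\frac12}^k=(1-\lambda)Q_t^k+\lambda\left(R+\gamma\tilde P_t^kV_t^k\right), \tag{5}$$

$$Q_{t+1}^k=\begin{cases}\frac1K\sum_{j=1}^KQ_{t+\frac12}^j&\text{if }E\text{ divides }t+1,\\[2pt] Q_{t+\frac12}^k&\text{otherwise.}\end{cases} \tag{6}$$

Return $\bar Q_T$, where $\bar Q_t=\frac1K\sum_kQ_t^k$.

We write $\Delta_t=Q^*-\bar Q_t$ for the error.

## 5 Main Results

Throughout, $K,E,T$ are positive integers and $\lambda\in(0,1]$. For $\delta\in(0,\frac13)$, put

$$L=\log\frac{|\mathcal S||\mathcal A|KT}{\delta},\qquad v=\frac\lambda K+\lambda^2(E-1).$$

### 5.1 Main Convergence Results

The *reference run* is Algorithm 1 on the same samples, started at $Q^*$, with $V^*$ in place of $V_t^k$:

$$U_0^k=Q^*,\qquad U_{t+\frac12}^k=(1-\lambda)U_t^k+\lambda\left(R+\gamma\tilde P_t^kV^*\right). \tag{7}$$

The iterate $U_{t+1}^k$ is obtained by the averaging rule (6), and $\bar U_t=\frac1K\sum_kU_t^k$. The first lemma is deterministic. It says that the algorithm tracks the reference run whenever that run stays near $Q^*$.

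**Lemma 1 (Comparison).** *If $\|U_t^k-Q^*\|_\infty\le w$ for all $k$ and all $t\le T$, then*

$$\|\bar Q_T-\bar U_T\|_\infty\le e^{-(1-\gamma)\lambda T}\|\Delta_0\|_\infty+\frac{\gamma w}{1-\gamma}.$$

The second lemma says that the reference run does stay near $Q^*$.

**Lemma 2 (Reference run).** *Let $\beta=\frac{\gamma}{1-\gamma}\lambda(E-1)\kappa$ and $\sigma=\frac\gamma{1-\gamma}\sqrt{vL/2}$. With probability at least $1-2\delta$, for all $k$ and all $t\le T$,*

$$\|U_t^k-Q^*\|_\infty\le\beta+\sigma\qquad\text{and}\qquad\|\bar U_t-Q^*\|_\infty\le\sigma.$$

The theorem follows from the two lemmas by the triangle inequality.

**Theorem 1 (Convergence).** *With probability at least $1-2\delta$,*

$$\|\Delta_T\|_\infty\le e^{-(1-\gamma)\lambda T}\|\Delta_0\|_\infty+\frac{\gamma^2}{(1-\gamma)^2}\lambda(E-1)\kappa+\frac{\gamma}{(1-\gamma)^2}\sqrt{\frac{vL}2}. \tag{8}$$

*If moreover $0\le Q_0\le\frac1{1-\gamma}$ and $\lambda(E-1)\le\frac1K$, then on the same event*

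$$\|\Delta_T\|_\infty\le\frac{4}{(1-\gamma)^2}e^{-\frac12\sqrt{(1-\gamma)\lambda T}}+\frac{14\gamma^2}{(1-\gamma)^2}\lambda(E-1)\kappa+\frac{16}{(1-\gamma)^2}\sqrt{\frac{\lambda L}K}. \tag{9}$$

Theorem 1 of WYS asserts (9) with probability at least $1-3\delta$. It uses the same initialization, fixed in their Lemma 2, and assumes $\lambda(E-1)\le\min\{\frac{1-\gamma}{4\gamma},\frac1K\}$ and $\lambda\le\frac1E$. It is therefore contained in the theorem above.

**Remark 1 (The norm in $\kappa$).** WYS define $\kappa$ by applying the symbol $\|\cdot\|_\infty$ to the rows of $\bar P-P^k$. This has to be understood as (4). Their proof uses $\|(\bar P-P^k)V^*\|_\infty\le\kappa/(1-\gamma)$, and their experiments report $\kappa=1.2$, which no difference of two probabilities can equal. If $\kappa$ meant the largest absolute entry of $\bar P-P^k$, their theorem would be false, as Appendix E shows.

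**Remark 2 (Linear speedup).** The term $\lambda/K$ in $v$ comes from samples that have already been averaged. The term $\lambda^2(E-1)$ comes from the unfinished round. The condition $\lambda(E-1)\le1/K$ says exactly that the second is no larger than the first.

Substituting a stepsize into (8) gives the rate in Corollary 1 of WYS with smaller logarithmic factors.

**Corollary 1.** *Suppose that $0\le Q_0\le\frac1{1-\gamma}$, that $\lambda=\frac{\log(TK)}{(1-\gamma)T}\in(0,1]$, and that $\lambda(E-1)\le\frac1K$. With probability at least $1-2\delta$,*

$$\|\Delta_T\|_\infty\le\frac1{(1-\gamma)TK}+\frac{\kappa(E-1)\log(TK)}{(1-\gamma)^3T}+\frac1{(1-\gamma)^{5/2}}\sqrt{\frac{L\log(TK)}{TK}}.$$

### 5.2 On the Slowdown for $E>1$

WYS show that local updates slow convergence by means of the following instance. There are two states, one action, rewards $(r_1,r_2)$, and an even number of agents. For half of the agents the state never changes, and for the other half it always changes. The algorithm starts at $Q_0=0$.

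**Theorem 2 (WYS).** *In this instance, let $E\ge2$, $\lambda\le\frac1{1+\gamma}$ and $T=zE$, where the integer $z$ satisfies*

$$\log z\ge\frac{4E(2+\gamma)}{(1+\gamma)\gamma^2(E-1)}\qquad\text{and}\qquad\frac{\log z}{z}\le\frac{1-\gamma}{2(1+\gamma)}. \tag{10}$$

*Then*

$$\|\Delta_T\|_\infty\ge\frac12\min\left\{\frac{|r_1+r_2|}{e},\,|r_1-r_2|\right\}\frac{E}{(1-\gamma)T}.$$

WYS express the second condition in (10) through the Lambert function. Our proof, in Appendix D, keeps their diagonalization and their division into small and large stepsizes. It replaces their four-part lemma on the residual, including its derivative computation, by the single inequality (13).

**Remark 3 (Equal rewards).** WYS also state a positive constant for the case $r_1=r_2=r>0$. That clause cannot hold. With equal rewards every iterate is a constant vector, whatever the kernels. The error is then exactly $\frac r{1-\gamma}(1-(1-\gamma)\lambda)^T$, which decays geometrically for fixed $\lambda$.

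# Appendices

## A Proof of Lemma 1

Let $d_t=\max_k\|Q_t^k-U_t^k\|_\infty$, so that $d_0=\|\Delta_0\|_\infty$. Subtracting (7) from (5) gives

$$Q_{t+\frac12}^k-U_{t+\frac12}^k=(1-\lambda)(Q_t^k-U_t^k)+\gamma\lambda\tilde P_t^k(V_t^k-V^*).$$

By (1), $\|\tilde P_t^k(V_t^k-V^*)\|_\infty\le\|Q_t^k-Q^*\|_\infty\le d_t+w$. Step (6) either keeps the $K$ differences or replaces them by their average, so it cannot increase their largest norm. Hence, for $t<T$,

$$d_{t+1}\le(1-\lambda)d_t+\gamma\lambda(d_t+w)=\big(1-(1-\gamma)\lambda\big)d_t+\gamma\lambda w.$$

Iterating and summing the geometric series gives $d_T\le e^{-(1-\gamma)\lambda T}d_0+\frac{\gamma w}{1-\gamma}$. Finally, $\|\bar Q_T-\bar U_T\|_\infty\le d_T$. ∎

## B Proof of Lemma 2

Put $\xi_i^k=\gamma(\tilde P_i^k-\bar P)V^*$. By (3) and (7),

$$U_{i+\frac12}^k-Q^*=(1-\lambda)(U_i^k-Q^*)+\lambda\xi_i^k.$$

The case $t=0$ is trivial, so fix $1\le t\le T$. Let $\tau=E\lfloor t/E\rfloor$ be the start of the current round. Terms that entered before time $\tau$ have been averaged, and later ones have not. Thus

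$$U_t^k-Q^*=\sum_{i=0}^{\tau-1}\frac{c_i}K\sum_{j=1}^K\xi_i^j+\sum_{i=\tau}^{t-1}c_i\,\xi_i^k,\qquad c_i=\lambda(1-\lambda)^{t-1-i}. \tag{11}$$

Here $0\le c_i\le\lambda$ and $\sum_ic_i\le1$, and the last sum in (11) has at most $E-1$ terms.

**Mean.** The vectors $\mathbb E\xi_i^j=\gamma(P^j-\bar P)V^*$ sum to zero over $j$. Therefore

$$\mathbb EU_t^k-Q^*=\Big(\sum_{i=\tau}^{t-1}c_i\Big)\gamma(P^k-\bar P)V^*.$$

These vectors have norm at most $\beta$ by (4), and their average over $k$ is zero.

**Fluctuation.** Fix $(s,a)$. The variables $\xi_i^j(s,a)$ are independent over $(i,j)$. Each lies in an interval of length $\frac\gamma{1-\gamma}$, because $0\le V^*\le\frac1{1-\gamma}$. The squares of their coefficients in (11) sum to

$$\frac1K\sum_{i=0}^{\tau-1}c_i^2+\sum_{i=\tau}^{t-1}c_i^2\le\frac\lambda K+\lambda^2(E-1)=v.$$

Apply (2) and take a union bound over the $|\mathcal S||\mathcal A|KT$ choices of $(s,a,k,t)$. With probability at least $1-2\delta$, we get $\|U_t^k-\mathbb EU_t^k\|_\infty\le\sigma$ for all $k$ and all $t\le T$.

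Adding the bound on the mean gives the first claim. Averaging over $k$, where the means cancel, gives the second. ∎

## C Proof of Theorem 1

On the event of Lemma 2, apply Lemma 1 with $w=\beta+\sigma$:

$$\|\Delta_T\|_\infty\le\|\bar Q_T-\bar U_T\|_\infty+\|\bar U_T-Q^*\|_\infty\le e^{-(1-\gamma)\lambda T}\|\Delta_0\|_\infty+\frac{\gamma\beta+\sigma}{1-\gamma}.$$

This is (8).

Under the additional hypotheses, $\|\Delta_0\|_\infty\le\frac1{1-\gamma}$ and $\frac v2\le\frac\lambda K$. Also $e^{-x}\le e^{1/16}e^{-\sqrt x/2}$ for all $x\ge0$, since $(\sqrt x-\frac14)^2\ge0$. Taking $x=(1-\gamma)\lambda T$, each term of (8) is at most the corresponding term of (9). ∎

## D Proof of Theorem 2

**Exact error.** Write vectors as $x(1,1)+y(1,-1)$, which has $\ell_\infty$ norm $|x|+|y|$. In these coordinates $R$ is $(m,h)=(\frac{r_1+r_2}2,\frac{r_1-r_2}2)$ and $Q^*$ is $(\frac m{1-\gamma},h)$. Put

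$$\nu_1=1-(1+\gamma)\lambda,\qquad\nu_2=1-(1-\gamma)\lambda,\qquad S_n=\sum_{\ell=0}^{E-1}\nu_n^\ell,\qquad\theta=\gamma\,\frac{S_2-S_1}{S_2+S_1}.$$

Then $0\le\nu_1<\nu_2<1$ and $0\le\theta<1$.

All transitions are deterministic. A local step sends $x$ to $\nu_2x+\lambda m$ for every agent. It sends $y$ to $\nu_2y+\lambda h$ for half of the agents and to $\nu_1y+\lambda h$ for the rest. A full round therefore sends $y$ to $\alpha y+\frac{\lambda h}2(S_1+S_2)$, where

$$\alpha=\tfrac12(\nu_1^E+\nu_2^E),\qquad1-\alpha=\tfrac\lambda2\big((1+\gamma)S_1+(1-\gamma)S_2\big)=\tfrac\lambda2(S_1+S_2)(1-\theta).$$

After $z$ rounds, $x=\frac m{1-\gamma}(1-\nu_2^T)$ and $y=h\,\frac{1-\alpha^z}{1-\theta}$. Since $\alpha^z\le\nu_2^T$,

$$\|\Delta_T\|_\infty=\frac{|m|\nu_2^T}{1-\gamma}+|h|\frac{|\theta-\alpha^z|}{1-\theta}\ge\max\left\{\frac{|m|\nu_2^T}{1-\gamma},\ |h|(\theta-\nu_2^T)\right\}. \tag{12}$$

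**Bounding $\theta$.** Factoring $\nu_2-\nu_1=2\gamma\lambda$ out of each $\nu_2^\ell-\nu_1^\ell$ gives

$$\frac{S_2-S_1}{2\gamma\lambda}=\sum_{i=0}^{E-1}\nu_1^i\sum_{j=0}^{E-2-i}\nu_2^j\ \ge\ S_2\sum_{i=0}^{E-1}\nu_1^i\,\frac{E-1-i}E\ \ge\ \frac{E-1}{2E}S_1S_2.$$

The first inequality holds because $\nu_2^j$ decreases in $j$. The second is Chebyshev's sum inequality: for two nonincreasing sequences, the mean of the products is at least the product of the means. Using $S_1+S_2\le2S_2$ and $\lambda S_1=\frac{1-\nu_1^E}{1+\gamma}$, we obtain

$$\theta\ge\frac{\gamma^2(E-1)}{2(1+\gamma)E}\,(1-\nu_1^E). \tag{13}$$

**Small stepsize.** If $\nu_2^T\ge\frac1{ez}$, the first entry of the maximum in (12) is at least $\frac{|m|}{e(1-\gamma)z}$, as required.

**Large stepsize.** Otherwise $\nu_2^E\le z^{-1/z}$. Bernoulli's inequality gives $\nu_1\le\nu_2^{(1+\gamma)/(1-\gamma)}$, so $\nu_1^E\le e^{-q}$ with $q=\frac{(1+\gamma)\log z}{(1-\gamma)z}$. By (10) we have $q\le\frac12$, and hence $1-\nu_1^E\ge q/2$. Now (13) and (10) give

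$$\theta\ge\frac{\gamma^2(E-1)\log z}{4E(1-\gamma)z}\ge\frac{2+\gamma}{1+\gamma}\cdot\frac1{(1-\gamma)z}\ge\frac3{2(1-\gamma)z}.$$

Since $\nu_2^T<\frac1{ez}$, the second entry of the maximum in (12) is at least $\frac{|h|}{(1-\gamma)z}$, as required. ∎

## E Proof of the Claim in Remark 1

Take the instance of Section 5.2 with

$$K=2,\quad\gamma=\tfrac12,\quad(r_1,r_2)=(1,0),\quad\lambda=\tfrac1{4E},\quad T=E^2,\quad\delta=\tfrac14.$$

These parameters satisfy all the hypotheses of Theorem 1 of WYS. Replace each state by $E$ copies with the same reward, and let every transition land on a uniformly random copy of its original destination. Both $Q^*$ and all iterates are constant on the copies of each state, so $\|\Delta_T\|_\infty$ is unchanged and remains deterministic.

We have $\nu_1^E\le e^{-3/8}$ and $\nu_2^T\le e^{-E/8}$. Inequalities (12) and (13), which do not use (10), give

$$\liminf_{E\to\infty}\|\Delta_T\|_\infty\ge\frac{1-e^{-3/8}}{24}>0.$$

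On the other hand, every entry of $P^k-\bar P$ now has absolute value $\frac1{2E}$, and $L=\log(16E^3)$. With $\frac1{2E}$ in place of $\kappa$, all three terms of (9) tend to zero as $E\to\infty$. The entrywise version of (9) therefore fails with probability one for large $E$. ∎
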